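# FITZPATRICK FUNCTIONS OF PLANAR ROTATORS VIA A SUM OF SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every angle $\theta\in[0,\pi/2]$ and every order $n\ge2$, Bauschke, Borwein, and Wang decided whether the rotator by $\theta$ in the Euclidean plane is $n$-cyclically monotone and computed its Fitzpatrick function of order $n$. We give a short, self-contained proof of their whole theorem. A regular polygon settles the case $n\theta>\pi$, and one sum-of-squares identity settles the case $n\theta\le\pi$, endpoints included. No eigenvalues, differentiation, or induction on the order are needed. We also include a brief proof of the known formula for the Fitzpatrick function of the sum of two continuous linear monotone operators on a real Hilbert space.

**Key words.** Cyclic monotonicity, Fitzpatrick function, linear monotone operator, rotator, sum of squares.

**AMS subject classifications.** 47H05, 47B65, 90C25.

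## 1. Introduction.

In what follows, $X$ is a real Hilbert space, $A\colon X\to X$ is continuous and linear, and $n\in\{2,3,\ldots\}$. The graph of $A$ is $\operatorname{gra}A$. The function $\iota_S$ equals $0$ on the set $S$ and $+\infty$ elsewhere. We need two notions, which can be found in [2, 3].

**Definition 1.1** (cyclic monotonicity). *The* cyclic sum *of $A$ at $(x_1,\ldots,x_n)\in X^n$ is*

$$C_A(x_1,\ldots,x_n)=\sum_{i=1}^{n}\langle x_{i+1}-x_i,Ax_i\rangle,\quad\text{where }x_{n+1}=x_1.\tag{1.1}$$

*We call $A$* $n$-cyclically monotone *if $C_A\le0$ on $X^n$,* monotone *if this holds for $n=2$, and* cyclically monotone *if it holds for all $n$.*

**Definition 1.2** (Fitzpatrick functions). *For $(x,u)\in X\times X$, put*

$$F_{A,n}(x,u)=\sup_{x_1,\ldots,x_{n-1}\in X}\Big(\sum_{i=1}^{n-1}\langle x_{i+1}-x_i,Ax_i\rangle+\langle x_1,u\rangle\Big),\quad\text{where }x_n=x.\tag{1.2}$$

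*We write $F_A=F_{A,2}$ and $F_{A,\infty}=\sup_{n\ge2}F_{A,n}$.*

The paper [3] culminates in a complete description of these objects for rotators in the plane [3, Theorem 7.8]. Its proof treats four cases separately:

- For $n\theta>\pi$, it uses the eigenvalues of a tridiagonal Toeplitz matrix.
- For $n\theta=\pi$, it also uses an eigenvector of such a matrix and a representation theorem from [2].
- For $0<n\theta<\pi$, it uses an induction based on a recursion for $F_{A,n}$.
- For $\theta=0$, it relies on a formula from [2].

A further argument, with the eigenvalues of a circulant matrix, decides $n$-cyclic monotonicity. For general matrices and operators, that property was characterized by Asplund [1] and Shiu [9].

The closest earlier work is by Vallée, Lerintiu, Chaoufi, Fortuné, Ban, and Atchonouglo [10]. They first move one vertex of the cycle to the origin, a step that we borrow. For $2\times2$ matrices with positive definite symmetric part, they decide $n$-cyclic monotonicity from the eigenvalues of a tridiagonal matrix [10, Proposition 6.7]. Assuming strict $n$-cyclic monotonicity, they then solve the stationarity equations for (1.2) by backward substitution, which expresses $F_{A,n}$ through an operator recursion [10, Proposition 9.4]. For rotators, the strictness assumption excludes $n\theta\ge\pi$. Rotations also appear in a recent paper of Voisei [11]. Only its abstract was available to us, so our comparison does not cover it.

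*Our goal is to prove all of* [3, Theorem 7.8] *by elementary algebra.*

The simplification is that one identity, checked by expanding squares, gives both the sign of the cyclic sum and the value of the supremum. It remains valid at $\theta=0$ and at $\theta=\pi/n$, so neither endpoint needs its own argument. Remark 3.4 credits the ingredients. No cited result is used in the proofs.

The material is arranged as follows.

- Section 2 contains the *translation formula* (Proposition 2.1).
- Section 3 treats *rotators* and proves the main result (Theorem 3.3).
- Section 4, which is independent of Section 3, applies the translation formula to the *Fitzpatrick function of a sum* (Theorem 4.1).

## 2. Translation.

Linearity allows us to fix one vertex of the cycle, as in [10].

**Proposition 2.1.** *The cyclic sum $C_A$ does not change when the same vector is added to all its arguments. Moreover, for all $(x,u)\in X\times X$,*

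$$F_{A,n}(x,u)=\langle x,u\rangle+\sup_{x_1,\ldots,x_{n-1}\in X}\big(C_A(x_1,\ldots,x_{n-1},0)+\langle x_1,u-Ax\rangle\big).\tag{2.1}$$

*Proof.* Adding $y$ to every $x_i$ changes (1.1) by $\big\langle\sum_{i=1}^n(x_{i+1}-x_i),Ay\big\rangle=0$. The expression maximized in (1.2) equals

$$\langle x,u\rangle+C_A(x_1,\ldots,x_{n-1},x)+\langle x_1-x,u-Ax\rangle.$$

Replace $x_i$ by $x_i+x$ for $1\le i\le n-1$ and use the first assertion. ∎

## 3. Rotators.

In this section, $X=\mathbb R^2$,

$$A_\varphi=\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}\quad(\varphi\in\mathbb R),\qquad\text{and}\qquad A=A_\theta\ \text{ with }\ \theta\in[0,\pi/2].\tag{3.1}$$

Thus $\|Ay\|=\|y\|$ and $\langle y,Ay\rangle=\cos\theta\,\|y\|^2$ for every $y\in X$. The next two propositions cover the two sides of the threshold $\theta=\pi/n$.

**Proposition 3.1** (large angles). *If $\theta>\pi/n$, then $A$ is not $n$-cyclically monotone and $F_{A,n}\equiv+\infty$.*

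*Proof.* At the vertices $p_i=\big(\cos(2\pi i/n),\sin(2\pi i/n)\big)$ of the regular $n$-gon,

$$C_A(p_1,\ldots,p_n)=n\big(\cos(2\pi/n-\theta)-\cos\theta\big)=2n\sin(\pi/n)\sin(\theta-\pi/n)>0.\tag{3.2}$$

This proves the first claim. For $x_i=\rho(p_i-p_n)$, the expression maximized in (2.1) is

$$\rho^2C_A(p_1,\ldots,p_n)+\rho\langle p_1-p_n,u-Ax\rangle,$$

which tends to $+\infty$ as $\rho\to+\infty$. ∎

**Proposition 3.2** (small angles). *Let $\theta\le\pi/n$. For $1\le i\le n-1$, put*

$$\tau_i=\frac{\sin((n-i+1)\theta)}{\sin((n-i)\theta)}\ \text{ if }\theta>0,\qquad \tau_i=\frac{n-i+1}{n-i}\ \text{ if }\theta=0.\tag{3.3}$$

*Then $A$ is $n$-cyclically monotone and, for all $(x,u)\in X\times X$,*

$$F_{A,n}(x,u)=\langle x,u\rangle+\begin{cases}\dfrac{1}{2\tau_1}\|u-Ax\|^2,&\text{if }\theta<\pi/n;\\[2mm] \iota_{\operatorname{gra}A}(x,u),&\text{if }\theta=\pi/n.\end{cases}\tag{3.4}$$

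*Proof.* Since $n\theta\le\pi$, we have $\tau_i>0$ for $i\ge2$, while $\tau_1\ge0$ with equality exactly when $\theta=\pi/n$. Furthermore,

$$\tau_i+\frac1{\tau_{i+1}}=2\cos\theta\quad(1\le i\le n-2),\qquad \tau_{n-1}=2\cos\theta.\tag{3.5}$$

For $\theta>0$ this is the rule $\sin(\varphi+\theta)+\sin(\varphi-\theta)=2\cos\theta\sin\varphi$, and for $\theta=0$ it is immediate. Hence

$$\begin{aligned}-2C_A(x_1,\ldots,x_{n-1},0)&=2\cos\theta\sum_{i=1}^{n-1}\|x_i\|^2-2\sum_{i=2}^{n-1}\langle x_i,Ax_{i-1}\rangle\\ &=\tau_1\|x_1\|^2+\sum_{i=2}^{n-1}\tau_i\big\|x_i-\tau_i^{-1}Ax_{i-1}\big\|^2.\end{aligned}\tag{3.6}$$

Indeed, expanding the last line gives the required cross terms, and the coefficient of each $\|x_i\|^2$ is $2\cos\theta$ by (3.5). (When $n=2$, sums starting at $i=2$ are empty.)

The right side of (3.6) is nonnegative, so $C_A\le0$ on $X^n$ by translation invariance. For any given $x_1$, the last sum in (3.6) vanishes when we successively choose $x_i=\tau_i^{-1}Ax_{i-1}$. Thus (2.1) becomes

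$$F_{A,n}(x,u)=\langle x,u\rangle+\sup_{x_1\in X}\Big(\langle x_1,u-Ax\rangle-\frac{\tau_1}{2}\|x_1\|^2\Big).\tag{3.7}$$

This supremum equals $\|u-Ax\|^2/(2\tau_1)$ if $\tau_1>0$, and $\iota_{\{0\}}(u-Ax)$ if $\tau_1=0$. ∎

It only remains to put these formulas into the form given in [3, Theorem 7.8].

**Theorem 3.3** (Bauschke–Borwein–Wang). *Let $\theta\in[0,\pi/2]$ and $n\in\{2,3,\ldots\}$. The rotator $A_\theta$ is $n$-cyclically monotone if and only if $n\theta\le\pi$. Its Fitzpatrick functions are as follows, for all $(x,u)\in\mathbb R^2\times\mathbb R^2$.*

(i) *If $\theta=0$, then $A_\theta=\mathrm{Id}=\nabla\frac12\|\cdot\|^2$ is cyclically monotone,*

$$F_{\mathrm{Id},n}(x,u)=\frac{n-1}{2n}\big(\|x\|^2+\|u\|^2\big)+\frac1n\langle x,u\rangle,\qquad F_{\mathrm{Id},\infty}(x,u)=\tfrac12\|x\|^2+\tfrac12\|u\|^2.\tag{3.8}$$

(ii) *If $0<n\theta<\pi$, then*

$$F_{A_\theta,n}(x,u)=\frac{\sin((n-1)\theta)}{2\sin(n\theta)}\big(\|x\|^2+\|u\|^2\big)+\frac{\sin\theta}{\sin(n\theta)}\langle x,A_\theta^{n-1}u\rangle.\tag{3.9}$$

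(iii) *If $n\theta=\pi$, then $F_{A_\theta,n}=\iota_{\operatorname{gra}A_\theta}+\langle\cdot,\cdot\rangle$.*

(iv) *If $n\theta>\pi$, then $F_{A_\theta,n}\equiv+\infty$.*

*Proof.* The equivalence, (iii), and (iv) are contained in Propositions 3.1 and 3.2.

(i): By (3.4), $F_{\mathrm{Id},n}(x,u)=\langle x,u\rangle+\frac{n-1}{2n}\|u-x\|^2$, and $\frac{n-1}{2n}$ increases to $\frac12$. Expanding the square gives both formulas.

(ii): In (3.4), substitute $\tau_1=\sin(n\theta)/\sin((n-1)\theta)$ and $\|u-A_\theta x\|^2=\|x\|^2+\|u\|^2-2\langle x,A_{-\theta}u\rangle$. Then collect the mixed terms using

$$\sin(\varphi+\theta)\,\mathrm{Id}-\sin\varphi\,A_{-\theta}=\sin\theta\,A_\varphi\tag{3.10}$$

with $\varphi=(n-1)\theta$. In (3.10), the diagonal entries agree by the addition formula for the sine, and the off-diagonal entries agree by inspection. ∎

**Remark 3.4** (sources of the ideas).

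(i) Completing squares with quotients of sines as weights is a classical way to prove the discrete Wirtinger inequalities of Fan, Taussky, and Todd [6]; compare Redheffer [8].

(ii) For a rotator with $n\theta<\pi$, the backward substitution in [10, Proposition 9.4] leads to the same weights and the same maximizer; in the notation used there, $2H_{n+1-i}=\tau_i\,\mathrm{Id}$. For $n=3$, a square is also completed in [10, Proposition 6.6]. Writing the elimination as the identity (3.6) removes the need to establish concavity beforehand or to divide by $\tau_1$. This is why the eigenvalue computation disappears and the critical angle is included.

(iii) The regular polygon is a standard test configuration. In complex notation, it is an eigenvector of the circulant matrix in [3, Proposition 7.1].

## 4. The Fitzpatrick function of a sum.

We return to a general real Hilbert space $X$ and write $A_+=\frac12(A+A^*)$. Another principal result of [3] is the following formula, proved there with an infimum and under the assumption that $A_++B_+$ has closed range [3, Corollary 5.6]. Bauschke, Wang, and Yao removed that assumption and extended the formula to linear relations [4, Theorem 5.10]. For continuous operators, Proposition 2.1 reduces it to a familiar operator-range argument; compare [5, 7].

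**Theorem 4.1.** *Let $A,B\colon X\to X$ be continuous, linear, and monotone. Then, for all $(x,u)\in X\times X$,*

$$F_{A+B}(x,u)=\min_{v+v'=u}\big(F_A(x,v)+F_B(x,v')\big).\tag{4.1}$$

*Proof.* Put $g_A(w)=\sup_{z\in X}\big(\langle z,w\rangle-\langle z,Az\rangle\big)$. For $n=2$, formula (2.1) reads $F_A(x,u)=\langle x,u\rangle+g_A(u-Ax)$. It therefore suffices to prove that

$$g_{A+B}(w)=\min_{w_1+w_2=w}\big(g_A(w_1)+g_B(w_2)\big).$$

Every splitting satisfies $g_{A+B}(w)\le g_A(w_1)+g_B(w_2)$, because the supremum of a sum is at most the sum of the suprema. So we may assume that $\gamma=g_{A+B}(w)$ is finite.

Let $P=\sqrt{A_+}$ and $Q=\sqrt{B_+}$, and define $T\colon X\to X\times X\colon z\mapsto(Pz,Qz)$. For all $z\in X$ and $\rho\in\mathbb R$, we have $\rho\langle z,w\rangle\le\gamma+\rho^2\|Tz\|^2$. Hence $\langle z,w\rangle^2\le4\gamma\|Tz\|^2$, and $Tz\mapsto\langle z,w\rangle$ is a well-defined linear functional of norm at most $2\sqrt\gamma$ on the range of $T$. Representing it by a vector $(a,b)$ in the closure of that range gives $w=Pa+Qb$ and $\|a\|^2+\|b\|^2\le4\gamma$. Finally,

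$$g_A(Pa)=\sup_{z\in X}\big(\langle Pz,a\rangle-\|Pz\|^2\big)\le\tfrac14\|a\|^2,$$

and likewise $g_B(Qb)\le\frac14\|b\|^2$. Thus $g_A(Pa)+g_B(Qb)\le\gamma$. ∎

## REFERENCES

[1] E. Asplund, "A monotone convergence theorem for sequences of nonlinear mappings," *Nonlinear Functional Analysis*, Proceedings of Symposia in Pure Mathematics, vol. XVIII, Part 1, American Mathematical Society, pp. 1–9, 1970.

[2] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich, and X. Wang, "Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative," *Nonlinear Analysis*, vol. 66, pp. 1198–1223, 2007.

[3] H. H. Bauschke, J. M. Borwein, and X. Wang, "Fitzpatrick functions and continuous linear monotone operators," *SIAM Journal on Optimization*, vol. 18, pp. 789–809, 2007.

[4] H. H. Bauschke, X. Wang, and L. Yao, "Monotone linear relations: maximality and Fitzpatrick functions," *Journal of Convex Analysis*, vol. 16, pp. 673–686, 2009.

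[5] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proceedings of the American Mathematical Society*, vol. 17, pp. 413–415, 1966.

[6] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatshefte für Mathematik*, vol. 59, pp. 73–90, 1955.

[7] P. A. Fillmore and J. P. Williams, "On operator ranges," *Advances in Mathematics*, vol. 7, pp. 254–281, 1971.

[8] R. M. Redheffer, "Easy proofs of hard inequalities," *General Inequalities 3*, Birkhäuser, pp. 123–140, 1983.

[9] E. S. W. Shiu, "Cyclically monotone linear operators," *Proceedings of the American Mathematical Society*, vol. 59, pp. 127–132, 1976.

[10] C. Vallée, C. Lerintiu, J. Chaoufi, D. Fortuné, M. Ban, and K. Atchonouglo, "A class of non-associated materials: $n$-monotone materials," arXiv:1206.3100, 2012.

[11] M. D. Voisei, "General monotonicity," *Journal of Convex Analysis*, vol. 34, pp. 67–102, 2027.
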